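\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cost}{\operatorname{Cost}}

\begin{document}

\begin{frontmatter}

\title{A batch-size threshold for greedy designs of multi-fidelity computer experiments with Mat\'ern correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multi-fidelity computer experiments are often designed by a greedy rule: add the batch of at most $q$ runs, usually with $q=1$, that most reduces the integrated mean squared error per unit cost. We compare this rule with optimal designs for deterministic codes on a cube, modeled by Gaussian processes with known Mat\'ern-type covariances of smoothness $\nu$. Its behavior changes at $q=\nu+1$. If $q>\nu+1$, then in the autoregressive model it matches the error of every design on $L$ fidelity levels up to a constant factor, at $O(L)$ times the cost of that design. This holds from any pilot design and uniformly in the variances and costs. If $q<\nu+1$, the rule can ignore the cheap codes forever. For geometrically refined codes we determine, for every $q$, the cost exponent in the worst case over pilot designs. It is the optimal multilevel exponent when $q\ge\nu+1$. When $q=1$ and the cost of a run grows no faster than the reciprocal of its error variance, it is the single-fidelity exponent.
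\end{abstract}

\begin{highlights}
\item Under Mat\'ern autoregressive models, greedy batches of up to $\lfloor\nu\rfloor+2$ runs compete with all designs, nested or not.
\item For non-integer $\nu$, no smaller batch size has this property, even with two fidelity levels.
\item For geometrically refined codes, the worst-case cost exponent is found for every batch size.
\end{highlights}

\end{frontmatter}

\section{Introduction}

A computer code can often be run at several levels of accuracy, for example by changing a mesh size, and the more accurate runs are more expensive. A multi-fidelity surrogate model combines runs from different levels to predict the exact response. The usual choices are the autoregressive Gaussian process model of \citet{KO} and the nonstationary model of \citet{TWY}. With either model, the experimenter must decide where and at which levels to spend a limited budget.

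\citet{CT} showed how much can be gained from this decision. For an autoregressive model with infinitely many levels, they constructed nested designs, called multi-level Gaussian process (MLGP) designs, whose cost is smaller than that of any single-fidelity design by a power of the required accuracy. \citet{Sung} proved a related complexity theorem for multilevel kernel interpolation; see also \citet{EG}. As in multilevel Monte Carlo \citep{Heinrich,Giles}, the sample sizes in these works are obtained by optimizing an error bound.

Another widely used approach works with the posterior variance itself. At each step it chooses the run with the largest ratio of uncertainty reduction to cost. Such ratios were used by \citet{Huang} and \citet{LC}, and \citet{Stroh} formulated the general principle as the maximal rate of stepwise uncertainty reduction. With the integrated mean squared error as the measure of uncertainty, it is the criterion of \citet{Thodoroff} and \citet{BS}. It requires neither nested nor space-filling designs, and it can continue from whatever data are already available.

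Does this rule deliver the savings that multilevel theory promises? We are not aware of any earlier rate of convergence for it. For a single fidelity, \citet{Bect} proved consistency of stepwise uncertainty reduction, and \citet{ZL} obtained quasi-uniform designs by adding a separation constraint. For several fidelities, \citet{Li} gave an approximation guarantee for a mutual information criterion, and \citet{Thodoroff} invoked one for the integrated variance. Both arguments rest on submodularity, which fails for the integrated variance in the models considered here (Remark~\ref{rem:sub}).

This work shows that the answer depends on the number $q$ of runs that the rule may choose together. We consider deterministic codes on a cube with known Mat\'ern-type covariances of smoothness $\nu$. When $q>\nu+1$, the rule approximately solves the optimal design problem for the autoregressive model, over all designs and for all budgets at once. It loses at most a constant factor in error and a factor proportional to the number of levels in cost. When $q<\nu+1$, it can stay with the expensive codes forever. This can happen after a single-fidelity pilot experiment, or with no pilot in a model of the Tuo--Wu--Yu type. For geometrically refined codes we obtain the exact worst-case cost exponent for each $q$. It lies between the two exponents of \citet{CT} and can equal either one. For the Mat\'ern $5/2$ correlation, batches of four runs suffice and batches of three do not.

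Section~\ref{sec:review} reviews the models, and Section~\ref{sec:greedy} defines the greedy designs. The main results are stated in Section~\ref{sec:theory}. Section~\ref{sec:budget} treats fixed budgets and gives examples, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Review on Gaussian process regression and autoregressive models}\label{sec:review}

\subsection{Gaussian process regression}\label{sec:gp}

Let $\Omega=[0,1]^d$. The code at level $i$ has response $y_i$, where $i$ ranges over $\{0,\dots,K\}$ or over all nonnegative integers. One run at level $i$ costs $C_i$, with $0<C_0\le C_1\le\cdots$. The function to be predicted is $y_\infty$. We assume throughout that these processes are centered, jointly Gaussian and mean square continuous, with known covariances. We put $y_{-1}=0$ and $C_{-1}=0$, and write $\eta_i=y_\infty-y_i$ for the error of level $i\ge-1$.

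A \emph{run} is a pair $(x,i)$, and it returns $y_i(x)$ without noise. A \emph{design} $D$ is any finite set of runs. Its cost and its integrated mean squared error are
\[
c(D)=\sum_{(x,i)\in D}C_i,\qquad T(D)=\int_\Omega \Var(y_\infty(x)\mid D)\,dx,
\]
where conditioning on $D$ means conditioning on its outputs. The number $T(D)$ does not depend on the observed values. The optimal design problem is to minimize $c(D)$ subject to $T(D)\le\epsilon^2$.

We write $\lesssim$ for an inequality up to a constant factor, and $\asymp$ when it holds in both directions.

\subsection{Autoregressive model}

Known nonzero autoregressive coefficients in the model of \citet{KO} can be absorbed by rescaling the levels. We therefore use the following form.

\begin{assumption}\label{as:ar}
We have $y_i=y_{i-1}+\delta_i$ and $y_\infty=\sum_i\delta_i$, where the $\delta_i\sim GP(0,v_i\Phi_i)$ are independent, $v_i>0$ and $\sum_i v_i<\infty$. Each correlation function $\Phi_i$ is stationary, with a spectral density $f_i$ satisfying
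\[
A_0^{-1}\le f_i(\omega)(1+|\omega|^2)^{\nu_i+d/2}\le A_0,\qquad 0<\underline\nu\le\nu_i\le\nu .
\]
\end{assumption}

This allows Mat\'ern correlations whose ranges and smoothness parameters vary with the level in compact sets. The model of \citet{CT}, which we call the \emph{geometric model}, is the special case with infinitely many levels, one Mat\'ern correlation $\Phi_i=\Phi$ of smoothness $\nu$, and
\[
v_i=\sigma^2\lambda^{2i},\qquad C_i\asymp a^i,\qquad 0<\lambda<1<a .
\]
Define
\[
r=\frac d{2\nu},\qquad \gamma=\frac{\ln a}{\ln\lambda^{-2}} .
\]
Chen and Tuo showed that MLGP designs reach the error $\epsilon^2$ at a cost $\lesssim\epsilon^{-2\max(\gamma,r)}$, with an extra factor $|\ln\epsilon|^{1+r}$ if $\gamma=r$. They also showed that single-fidelity designs cost $\gtrsim\epsilon^{-2(\gamma+r)}$.

\section{Greedy designs for computer code with multiple fidelity levels}\label{sec:greedy}

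The \emph{gain} of a batch $S$ of runs, given a design $D$, is $G(S\mid D)=T(D)-T(D\cup S)$. Its \emph{rate} is $G(S\mid D)/c(S)$. For an integer $q\ge1$, the best available rate is
\[
\theta_q(D)=\sup_{1\le|S|\le q}\frac{G(S\mid D)}{c(S)} .
\]
Fix $\kappa\in(0,1]$. A \emph{$(q,\kappa)$-greedy sequence} starts from a pilot design $D_0$, which may be empty, and satisfies
\begin{equation}\label{eq:greedy}
D_{k+1}=D_k\cup S_k,\qquad 1\le|S_k|\le q,\qquad \frac{G(S_k\mid D_k)}{c(S_k)}\ge\kappa\,\theta_q(D_k)
\end{equation}
for all $k\ge0$. The parameter $\kappa$ allows inexact maximization, and such sequences always exist when $\kappa<1$. The amount spent after the pilot to reach the error $t$ is
\[
\Cost(t)=\sum_{k:\,T(D_k)>t}c(S_k).
\]
This includes the last batch. Every batch costs at least $C_0$, so the error $t$ is reached whenever $\Cost(t)$ is finite.

The following picture explains the role of $q$. Suppose that accurate runs with spacing $h$ have been made, so that the remaining uncertainty has size $h^\nu$. A run of an untried cheap code contains an error of size $\lambda^i$. If $\lambda^i\gg h^\nu$, this run is almost worthless by itself. The error is smooth, however, and differencing filters out smooth trends \citep{Matheron}. From $q$ cheap runs with spacing $h$ one can form a difference of order $q-1$, in which the error has size about $\lambda^ih^{\min(q-1,\nu)}$. Once $q-1>\nu$, this no longer hides the signal.

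\section{The cost of greedy designs}\label{sec:theory}

\subsection{A lower bound for the best rate}

Our main tool holds for every Gaussian model of Section~\ref{sec:gp}. For a coordinate vector $e$, let
\[
\Delta^m_{he}F(x)=\sum_{l=0}^m(-1)^{m-l}\binom ml F(x+lhe).
\]
We measure the error of level $j$ at the scale $2^{-n}$ by
\[
R_m(j,0)=\sup_{x\in\Omega}E\eta_j(x)^2,\qquad R_m(j,n)=\sup E|\Delta_{he}^m\eta_j(x)|^2\quad(n\ge1).
\]
The second supremum is over all $e$, all $0<h\le2^{1-n}$ and all $x$ with $x,x+mhe\in\Omega$. A \emph{schedule} is a sequence $(j_n)_{n\ge0}$ whose terms are levels or $-1$, with $j_n=-1$ for all large $n$. It assigns a fidelity level to each spatial scale.

\begin{theorem}\label{thm:rate}
Let $M\ge1$ and $0\le m\le\min(M,q-1)$ be integers. There is $A\ge1$, depending only on $d$ and $M$, with the following property. If a design $D$ with $T=T(D)>0$ and a schedule $(j_n)$ satisfy
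\begin{equation}\label{eq:admissible}
A\sum_{n\ge0}R_M(j_n,n)\le T,
\end{equation}
then $\theta_q(D)>0$ and
\begin{equation}\label{eq:rate}
\frac{T}{\theta_q(D)}\le A\Bigg(\sum_{n\ge0}\bigg[2^{nd}C_{j_n}\Big(1+\frac{R_m(j_n,n)}T\Big)\bigg]^{1/2}\Bigg)^2 .
\end{equation}
\end{theorem}

The left side of (\ref{eq:rate}) is the cost of removing the current error at the best current rate. On the right, $2^{nd}C_{j_n}$ is the cost of a grid at level $j_n$, and $1+R_m/T$ is the penalty for a small batch. Nothing is assumed about the geometry of $D$. This matters because greedy designs need not be nested or quasi-uniform.

From now on, $M=\lfloor\nu\rfloor+1$.

\subsection{Large batches}

When $q>\nu+1$ we may take $m=M$, and then (\ref{eq:admissible}) bounds the penalty by $2$. Every competing design provides a schedule, which leads to the following comparison.

\begin{theorem}\label{thm:oracle}
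Suppose that Assumption~\ref{as:ar} holds and $q>\nu+1$. Let $D^*$ be any nonempty design, and let $L$ be the smaller of the number of levels it uses and $1+\log_2|D^*|$. Then every $(q,\kappa)$-greedy sequence, from every pilot, satisfies
\[
\Cost\big(A_1T(D^*)\big)\le \frac{A_2}{\kappa}\,L\,c(D^*).
\]
The constants $A_1$ and $A_2$ depend only on $d,\underline\nu,\nu$ and $A_0$. If there are finitely many levels and $D^*$ contains a run at the highest one, we can take $A_1=1$.
\end{theorem}

The constants do not involve the variances, the costs or the pilot. One greedy sequence competes with all designs $D^*$ simultaneously. With a bounded number of codes, it is thus a constant-factor solution of the optimal design problem at every accuracy.

\subsection{Small batches}

Let $\Phi$ be a Mat\'ern correlation of smoothness $\nu$, and let $\delta_i\sim GP(0,v_i\Phi)$ be independent, with $v_i>0$ and $\sum_iv_i\le1$. Fix a level $J\ge1$ and a number $h$ such that $1/h$ is an integer not smaller than $M$. We consider two settings.
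\begin{itemize}
\item[(A)] The model is autoregressive, as in Assumption~\ref{as:ar}. The pilot is the grid $\{0,h,\dots,1\}^d$, run at level $J$.
\item[(B)] The pilot is empty. The model is
\[
y_\infty(x)=h^\nu Z(x/h),\qquad y_i=y_\infty+\sum_{i<k\le J}\delta_k,
\]
where $Z\sim GP(0,\Phi)$ is independent of the $\delta_k$.
\end{itemize}
Setting (A) describes an attempt to extend a single-fidelity experiment with cheaper codes. Setting (B) is an additive model of the kind introduced by \citet{TWY}, in which the response varies on a shorter length scale than the numerical error.

\begin{theorem}\label{thm:trap}
Let $q<\nu+1$. There is $c_0>0$, depending only on $d$ and $\Phi$, such that the following holds in both settings whenever
\begin{equation}\label{eq:trap}
h^{2(\nu+1-q)}\,C_J\le c_0\min_{0\le i<J}v_{i+1}C_i .
\end{equation}
Let $D\supseteq D_0$ have no run below level $J$. Let $S$ be a batch of at most $q$ runs that has positive gain and contains a run below level $J$. Then some batch of at most $q$ runs, using only sites of $S$ and no level below $J$, has a strictly larger rate.

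Consequently, for every $\kappa<1$ there is a $(q,\kappa)$-greedy sequence that never uses a level below $J$. If $\kappa=1$, or if $q=1$ and (\ref{eq:trap}) holds with $\kappa c_0$ in place of $c_0$, no $(q,\kappa)$-greedy sequence uses such a level.
\end{theorem}

The failure is therefore caused by the criterion, and more accurate optimization does not cure it. Already with two levels, it can waste the full cost ratio.

\begin{corollary}\label{cor:two}
Let $q<\nu+1$, $\kappa<1$ and $\Lambda\ge1$. There are a two-level autoregressive model with correlation $\Phi$ and costs $C_0=1$, $C_1=\Lambda$, a pilot, and a $(q,\kappa)$-greedy sequence such that $\Cost(t)\gtrsim\Lambda t^{-r}$ for all small $t$. In the same model, the error $t$ is attainable at a cost $\lesssim t^{-r}$ for all small $t$. The implied constants depend only on $d$ and $\Phi$.
\end{corollary}

For non-integer $\nu$, the guarantee of Theorem~\ref{thm:oracle} thus holds if and only if $q\ge\lfloor\nu\rfloor+2$. This threshold does not depend on the dimension.

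\begin{remark}\label{rem:sub}
If $S\mapsto G(S\mid\emptyset)$ were submodular, we would have $\theta_q=\theta_1$ for all $q$. Theorem~\ref{thm:oracle} would then apply to $q=1$, contradicting Corollary~\ref{cor:two} for large $\Lambda$.
\end{remark}

\subsection{Comparison with MLGP and single-fidelity designs}

We now turn to geometrically refined codes. The upper bound needs no autoregressive structure.

\begin{assumption}\label{as:geo}
There are infinitely many levels, with $C_i\asymp a^i$. For each $j\ge-1$, the process $\eta_j$ is stationary, with a spectral density at most $A_0\lambda^{2j}(1+|\omega|^2)^{-\nu-d/2}$. Here $0<\lambda<1<a$.
\end{assumption}

The dependence between levels is unrestricted. The assumption covers the geometric model. It also covers the centered models of \citet{TWY} and \citet{BS} with isotropic Mat\'ern correlations, geometric mesh sizes and a power-law cost. Define
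\begin{equation}\label{eq:p}
p_q=r+\min(\gamma,1)\,\max\Big(0,\,1-\frac{q-1}\nu\Big).
\end{equation}

\begin{theorem}\label{thm:exponent}
Let $q\ge1$.
\begin{itemize}
\item[(i)] Under Assumption~\ref{as:geo}, every $(q,\kappa)$-greedy sequence, from every pilot, satisfies
\[
\Cost(\epsilon^2)\lesssim\kappa^{-1}\epsilon^{-2\max(\gamma,p_q)}\,|\ln\epsilon|^{b},\qquad 0<\epsilon\le1/2,
\]
where $b=(2+\gamma)\mathbf 1\{p_q=\gamma\}+\mathbf 1\{q=\nu+1\}$.
\item[(ii)] In the geometric model, for every $\kappa<1$ and every small $\epsilon$, there are a pilot and a $(q,\kappa)$-greedy sequence with
\[
\Cost(\epsilon^2)\gtrsim\epsilon^{-2\max(\gamma,p_q)} .
\]
The pilot is either empty or a single-fidelity grid depending on $\epsilon$.
\item[(iii)] The lower bound in (ii) also holds with the empty pilot, in a model that may depend on $\epsilon$ and satisfies Assumption~\ref{as:geo} with constants independent of $\epsilon$.
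\end{itemize}
The implied constants do not depend on $\epsilon$, $\kappa$ or the pilot.
\end{theorem}

If $q>\nu+1$ and $\gamma\ne r$, greedy designs have the MLGP cost $\epsilon^{-2\max(\gamma,r)}$. In the geometric model no design has a smaller order of cost; see (\ref{eq:necessary}). If $\gamma=r$, our bound has one more logarithm than the MLGP bound. At the other extreme, $p_1=\gamma+r$ when $\gamma\le1$. In its worst case, the one-run rule then loses the whole advantage of multi-fidelity over single-fidelity experiments.

\section{Fixed budget designs}\label{sec:budget}

Call a batch \emph{axial} if it has the form $\{(x+lhe,j):0\le l\le m\}$. It consists of equally spaced runs at one level, with only one input varying. The proofs of the upper bounds compare the chosen batch only with single runs and with axial batches of $m+1$ runs. These bounds therefore remain valid if the supremum defining $\theta_q$ is restricted to such batches.

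Given a budget $B$ in addition to the pilot, this leads to the following procedure.
\begin{itemize}
\item Search over single runs and axial batches of $\lfloor\nu\rfloor+2$ runs for one whose rate is at least $\kappa$ times the best among them.
\item If it fits in the remaining budget, run it and repeat. Otherwise stop.
\end{itemize}
For each level and direction, the search has $d+1$ continuous variables, which is one more than for a single run.

Under Assumption~\ref{as:ar}, Theorem~\ref{thm:oracle} shows that the final error is at most $A_1T(D^*)$ for every design $D^*$ with $A_2L\,c(D^*)\le\kappa B$. Under Assumption~\ref{as:geo} with $\gamma\ne r$, Theorem~\ref{thm:exponent} shows that it is $\lesssim(\kappa B)^{-1/\max(\gamma,r)}$. The budget enters only through the stopping time, so the experiment can be resumed later with the same guarantees.

\subsection{Examples}

Consider a second-order solver on a planar mesh, with cost proportional to the number of elements. Halving the mesh size gives $a=4$ and $\lambda=1/4$, so that $\gamma=1/2$. Table~\ref{tab:ex} evaluates Theorem~\ref{thm:exponent} for three common values of $\nu$.

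\begin{table}[ht]
\centering
\caption{Exponent of $1/\epsilon$ in the cost for the geometric model with $\gamma=1/2$. The greedy entries are worst cases over pilots.}\label{tab:ex}
\begin{tabular}{cccccccc}
\toprule
$\nu$&$d$&Single-fidelity&$q=1$&$q=2$&$q=3$&$q\ge4$&MLGP\\
\midrule
$1/2$&1&3&3&2&2&2&2\\
$3/2$&3&3&3&$7/3$&2&2&2\\
$5/2$&5&3&3&$13/5$&$11/5$&2&2\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For the Mat\'ern models studied here, maximizing the variance reduction per unit cost gives the multilevel savings from any starting design, provided that batches of $\lfloor\nu\rfloor+2$ runs are allowed. Batches of fewer than $\nu+1$ runs can lose a power of the accuracy, and (\ref{eq:p}) identifies that power.

Several questions are not settled here. Our lower bounds use either an unfavorable pilot or a family of models. They do not determine the rate of the one-run rule in a fixed geometric model started from the empty design. We also do not know whether the factor $L$ in Theorem~\ref{thm:oracle} is needed, or whether the logarithmic powers in Theorem~\ref{thm:exponent} are sharp. In particular, the case $q=\nu+1$ for integer $\nu$ is resolved only up to logarithms. Finally, the analysis does not cover covariance parameters that are re-estimated at every step.

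\begin{thebibliography}{99}

\bibitem[Alpert(1993)]{Alpert} Alpert, B.K., 1993. A class of bases in $L^2$ for the sparse representation of integral operators. SIAM J. Math. Anal. 24, 246--262.

\bibitem[Bect et al.(2019)]{Bect} Bect, J., Bachoc, F., Ginsbourger, D., 2019. A supermartingale approach to Gaussian process based sequential design of experiments. Bernoulli 25, 2883--2919.

\bibitem[Boutelet and Sung(2025)]{BS} Boutelet, R., Sung, C.-L., 2025. Active learning with adaptive non-stationary kernel for continuous-fidelity surrogate models. arXiv:2503.23158.

\bibitem[Chen and Tuo(2024)]{CT} Chen, G., Tuo, R., 2024. Fixed-budget optimal designs for multi-fidelity computer experiments. arXiv:2405.20644.

\bibitem[Das and Kempe(2011)]{DK} Das, A., Kempe, D., 2011. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. Proc. 28th International Conference on Machine Learning.

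\bibitem[DeVore and Lorentz(1993)]{DL} DeVore, R.A., Lorentz, G.G., 1993. Constructive Approximation. Springer.

\bibitem[DeVore and Temlyakov(1996)]{DT} DeVore, R.A., Temlyakov, V.N., 1996. Some remarks on greedy algorithms. Adv. Comput. Math. 5, 173--187.

\bibitem[Ehara and Guillas(2021)]{EG} Ehara, A., Guillas, S., 2021. An adaptive strategy for sequential designs of multilevel computer experiments. arXiv:2104.02037.

\bibitem[Giles(2008)]{Giles} Giles, M.B., 2008. Multilevel Monte Carlo path simulation. Oper. Res. 56, 607--617.

\bibitem[Heinrich(2001)]{Heinrich} Heinrich, S., 2001. Multilevel Monte Carlo methods. In: Large-Scale Scientific Computing. Springer, 58--67.

\bibitem[Huang et al.(2006)]{Huang} Huang, D., Allen, T.T., Notz, W.I., Miller, R.A., 2006. Sequential kriging optimization using multiple-fidelity evaluations. Struct. Multidiscip. Optim. 32, 369--382.

\bibitem[Kennedy and O'Hagan(2000)]{KO} Kennedy, M.C., O'Hagan, A., 2000. Predicting the output from a complex computer code when fast approximations are available. Biometrika 87, 1--13.

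\bibitem[Kergin(1980)]{Kergin} Kergin, P., 1980. A natural interpolation of $C^K$ functions. J. Approx. Theory 29, 278--293.

\bibitem[Le Gratiet and Cannamela(2015)]{LC} Le Gratiet, L., Cannamela, C., 2015. Cokriging-based sequential design strategies using fast cross-validation techniques for multi-fidelity computer codes. Technometrics 57, 418--427.

\bibitem[Li et al.(2022)]{Li} Li, S., Phillips, J.M., Yu, X., Kirby, R.M., Zhe, S., 2022. Batch multi-fidelity active learning with budget constraints. arXiv:2210.12704.

\bibitem[Matheron(1973)]{Matheron} Matheron, G., 1973. The intrinsic random functions and their applications. Adv. Appl. Probab. 5, 439--468.

\bibitem[Micchelli(1980)]{Micchelli} Micchelli, C.A., 1980. A constructive approach to Kergin interpolation in $\mathbb R^k$: multivariate B-splines and Lagrange interpolation. Rocky Mountain J. Math. 10, 485--497.

\bibitem[Narcowich et al.(2005)]{NWW} Narcowich, F.J., Ward, J.D., Wendland, H., 2005. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. Math. Comp. 74, 743--763.

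\bibitem[Ritter(2000)]{Ritter} Ritter, K., 2000. Average-Case Analysis of Numerical Problems. Springer.

\bibitem[Stroh et al.(2022)]{Stroh} Stroh, R., Bect, J., Demeyer, S., Fischer, N., Marquis, D., Vazquez, E., 2022. Sequential design of multi-fidelity computer experiments: maximizing the rate of stepwise uncertainty reduction. Technometrics 64, 199--209.

\bibitem[Sung et al.(2022)]{Sung} Sung, C.-L., Ji, Y., Mak, S., Wang, W., Tang, T., 2022. Stacking designs: designing multi-fidelity computer experiments with target predictive accuracy. arXiv:2211.00268.

\bibitem[Thodoroff et al.(2023)]{Thodoroff} Thodoroff, P., et al., 2023. Multi-fidelity experimental design for ice-sheet simulation. arXiv:2307.08449.

\bibitem[Tuo and Wang(2020)]{TW} Tuo, R., Wang, W., 2020. Kriging prediction with isotropic Mat\'ern correlations: robustness and experimental designs. J. Mach. Learn. Res. 21.

\bibitem[Tuo et al.(2014)]{TWY} Tuo, R., Wu, C.F.J., Yu, D., 2014. Surrogate modeling of computer experiments with different mesh densities. Technometrics 56, 372--380.

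\bibitem[Zhu and Li(2026)]{ZL} Zhu, H., Li, C., 2026. Fast and provably accurate sequential designs using Hilbert space Gaussian processes. arXiv:2604.20414.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:rate}}

Constants in this section depend only on $d$ and $M$. Write $\theta=\theta_q(D)$, and $\widetilde W=W-E(W\mid D)$ for any random variable $W$. If $W$ is a linear combination of the outputs of a batch $S$, then observing $S$ reduces each variance at least as much as observing $W$. Hence
\begin{equation}\label{eq:gain}
\int_\Omega\big(E[\widetilde y_\infty(z)\widetilde W]\big)^2dz\le G(S\mid D)\,E\widetilde W^2 .
\end{equation}

\emph{Step 1: a basis.} We use the multiwavelets of \citet{Alpert}. Let $\mathcal V_n$ be the space of functions that are polynomials of degree less than $M$ in each variable on every dyadic cube of side $2^{-n}$. Let $\Psi_0$ be an orthonormal basis of $\mathcal V_0$.

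For $n\ge1$, choose an orthonormal basis $\Psi_n$ of $\mathcal V_n\ominus\mathcal V_{n-1}$ cube by cube. Each $\psi\in\Psi_n$ is then supported in one dyadic cube $I$ of side $2^{1-n}$, and is orthogonal to all polynomials of degree less than $M$ in each variable. Each cube carries at most $(2M)^d$ of these functions. The union of the $\Psi_n$ is an orthonormal basis of $L^2(\Omega)$, so
\begin{equation}\label{eq:parseval}
T=\sum_{n\ge0}\sum_{\psi\in\Psi_n}EU_\psi^2,\qquad U_\psi=\int\psi\,\widetilde y_\infty .
\end{equation}

\emph{Step 2: differences control coefficients.} We use Whitney's theorem with the averaged modulus of smoothness \citep[Chapter 6]{DL}. For an interval $Q$ of length $\ell$, an integer $k\ge1$ and $g\in L^2(Q)$, it states that
\[
\inf_{\deg P<k}\|g-P\|_{L^2(Q)}^2\le \frac{A(k)}\ell\int_0^\ell\int_{x,\,x+kh\in Q}|\Delta_h^kg(x)|^2\,dx\,dh .
\]
For a cube $I$ of side $\ell$ and $F\in L^2(I)$, put
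\[
w_k(F)^2=\sum_e\frac1\ell\int_0^\ell\int_{x,\,x+khe\in I}|\Delta^k_{he}F(x)|^2\,dx\,dh ,
\]
where the sum is over the coordinate vectors. Let $P_e$ be the orthogonal projection in $L^2(I)$ onto the functions that are polynomials of degree less than $k$ in the direction $e$. These projections commute. Applying Whitney's theorem on each line gives
\[
\Big\|F-\prod_eP_eF\Big\|^2\le\sum_e\|F-P_eF\|^2\lesssim w_k(F)^2 .
\]
For $\psi\in\Psi_n$ with $n\ge1$ and its cube $I$, it follows that
\begin{equation}\label{eq:whitney}
\Big|\int\psi F\Big|\lesssim w_k(F)\lesssim\|F\|_{L^2(I)},\qquad 0\le k\le M .
\end{equation}
The case $k=0$ is the Cauchy--Schwarz inequality. It also holds for $n=0$, with $I=\Omega$.

\emph{Step 3: one coefficient.} Fix $\psi\in\Psi_n$ and put $j=j_n$. If $n=0$, all differences in this step are to be read as differences of order zero. Let $F(x)=E[U_\psi\widetilde y_j(x)]$. Since $U_\psi$ is orthogonal to the data,
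\[
EU_\psi^2=\int\psi F+E\Big[U_\psi\int\psi\,\eta_j\Big].
\]
The last term is at most $\frac12EU_\psi^2+\frac12E(\int\psi\eta_j)^2$. By (\ref{eq:whitney}),
\[
E\Big(\int\psi\eta_j\Big)^2\lesssim Ew_M(\eta_j)^2\lesssim|I|R_M(j,n).
\]
Therefore
\begin{equation}\label{eq:one}
EU_\psi^2\lesssim w_m(F)+|I|R_M(j,n).
\end{equation}

If $j=-1$, then $F=0$. Otherwise, $W=\Delta^m_{he}y_j(x)$ is a linear combination of the outputs of an axial batch. That batch has at most $q$ runs and costs at most $(M+1)C_j$. By (\ref{eq:gain}) and $\|\psi\|_{L^2}=1$,
\[
|\Delta_{he}^mF(x)|^2=\Big|\int\psi(z)E[\widetilde y_\infty(z)\widetilde W]\,dz\Big|^2\lesssim\theta C_j\,E\widetilde W^2 .
\]
Conditioning reduces variances, so $E\widetilde W^2\le2E|\Delta_{he}^m\widetilde y_\infty(x)|^2+2R_m(j,n)$. Integrating over $x$ and $h$, and using the second inequality in (\ref{eq:whitney}), we obtain
\begin{equation}\label{eq:wF}
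w_m(F)^2\lesssim\theta C_j\Big(\int_IE\widetilde y_\infty^2+|I|R_m(j,n)\Big).
\end{equation}

\emph{Step 4: summation.} Insert (\ref{eq:wF}) into (\ref{eq:one}). The cubes belonging to $\Psi_n$ partition $\Omega$, and there are at most $2^{nd}$ of them. The Cauchy--Schwarz inequality gives
\[
\sum_{\psi\in\Psi_n}EU_\psi^2\le A'R_M(j_n,n)+A'\big[\theta\,2^{nd}C_{j_n}\big(T+R_m(j_n,n)\big)\big]^{1/2}
\]
for some $A'\ge1$. Let $H$ be the sum inside the large parentheses in (\ref{eq:rate}). By (\ref{eq:parseval}),
\[
T\le A'\sum_nR_M(j_n,n)+A'\sqrt{\theta T}\,H .
\]
Take $A=4A'^2$. Under (\ref{eq:admissible}) the first term is at most $T/2$, and hence $T\le A\theta H^2$. \qed

\section{Proof of Theorem \ref{thm:oracle}}

\subsection{Auxiliary results}

The first lemma converts a bound on the rate into a bound on the cost. This step is customary in the analysis of greedy algorithms; compare \citet{DT} and \citet{DK}.

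\begin{lemma}\label{lem:sum}
Let $t,B,\xi>0$. Suppose that $T(D)/\theta_q(D)\le B\,(t/T(D))^\xi$ for every design with $T(D)>t$. Then every $(q,\kappa)$-greedy sequence has $\Cost(t)\le\kappa^{-1}(1+1/\xi)B$.
\end{lemma}

\begin{proof}
Put $T_k=T(D_k)$. If $T_k>t$, then (\ref{eq:greedy}) gives
\[
\kappa\,c(S_k)\le Bt^\xi\,\frac{T_k-T_{k+1}}{T_k^{1+\xi}}\le Bt^\xi\int_{T_{k+1}}^{T_k}\frac{dz}{\max(z,t)^{1+\xi}} .
\]
These intervals do not overlap, and the integral over $(0,\infty)$ equals $(1+1/\xi)t^{-\xi}$.
\end{proof}

Next, suppose that a stationary process $W$ has a spectral density at most $(1+|\omega|^2)^{-u-d/2}$, where $u>0$. For $0<h\le1$,
\begin{equation}\label{eq:diff}
E|\Delta^m_{he}W(x)|^2\le\int\frac{\min(2,h|\omega|)^{2m}}{(1+|\omega|^2)^{u+d/2}}\,d\omega\lesssim
\begin{cases}h^{2\min(m,u)},&m\ne u,\\ h^{2u}(1+|\ln h|),&m=u.\end{cases}
\end{equation}
This follows by splitting the integral at $|\omega|=1/h$. For $m=M$, the constant is uniform over $u\in[\underline\nu,\nu]$.

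The last lemma applies the classical lower bound for kriging \citep{Ritter,TW} to each level. We write $\|\cdot\|_\Phi$ for the norm of the reproducing kernel Hilbert space of $\Phi$ on $\mathbb R^d$.

\begin{lemma}\label{lem:lower}
Under Assumption~\ref{as:ar}, let $N_i$ be the number of runs of a design $D$ at levels $i$ and above. Then
\[
T(D)\gtrsim\sum_iv_i(1+N_i)^{-2\nu_i/d},
\]
with a constant depending only on $d,\nu$ and $A_0$.
\end{lemma}

\begin{proof}
For each $i$, reveal $\delta_i$ on the set $X_i$ of sites of the runs at levels $i$ and above. This determines all outputs of $D$. By independence,
\[
T(D)\ge\sum_i\int_\Omega\Var(\delta_i(x)\mid\delta_i(X_i))\,dx .
\]
Fix a smooth function $\phi$ supported in the open unit ball, with $\phi(0)=1$. Suppose that $x$ is at distance at least $\ell\in(0,1]$ from $X_i$. Then $g=\phi((\cdot-x)/\ell)$ vanishes on $X_i$, and $\|g\|^2_{\Phi_i}\lesssim\|g\|^2_{H^{\nu_i+d/2}}\lesssim\ell^{-2\nu_i}$. The reproducing property yields
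\begin{equation}\label{eq:hole}
\Var(\delta_i(x)\mid\delta_i(X_i))\ge v_i\,g(x)^2/\|g\|_{\Phi_i}^2\gtrsim v_i\ell^{2\nu_i}.
\end{equation}
Divide $\Omega$ into $k^d$ equal cubes, where $k=\lceil(2N_i+2)^{1/d}\rceil$. At least half of them have no point of $X_i$ in their interior. On the concentric cubes of half the side, (\ref{eq:hole}) holds with $\ell=1/(4k)$. Integrating over these cubes proves the lemma.
\end{proof}

\subsection{Proof of the theorem}

Write $T^*=T(D^*)$, which is positive by Lemma~\ref{lem:lower}, and let $N_i$ refer to $D^*$. List the runs of $D^*$ in order of decreasing level. Let $j_n$ be the level of the run in position $2^{nd}$, and let $j_n=-1$ if $2^{nd}>|D^*|$. Then
\begin{equation}\label{eq:rank}
i>j_n\quad\Longleftrightarrow\quad 2^{nd}\ge N_i+1 .
\end{equation}

If $j_n\ge0$, at least $2^{nd}/2$ runs have positions in $(2^{(n-1)d},2^{nd}]$, and each costs at least $C_{j_n}$. Hence $\sum_n2^{nd}C_{j_n}\le2c(D^*)$. Now group the nonzero terms of $\sum_n(2^{nd}C_{j_n})^{1/2}$ by the value of $j_n$. There are at most $L$ groups. Each is a geometric sum bounded by four times its last term. By the Cauchy--Schwarz inequality,
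\begin{equation}\label{eq:L}
\Big(\sum_n(2^{nd}C_{j_n})^{1/2}\Big)^2\le32\,L\,c(D^*).
\end{equation}

By independence and (\ref{eq:diff}), $R_M(j,n)\lesssim\sum_{i>j}v_i2^{-2n\nu_i}$. For an integer $k\ge0$, consider the shifted schedule $(j_{n+k})_{n\ge0}$. By (\ref{eq:rank}),
\begin{equation}\label{eq:shift}
\sum_{n\ge0}R_M(j_{n+k},n)\lesssim\sum_iv_i\,2^{2k\nu_i}(1+N_i)^{-2\nu_i/d}.
\end{equation}
By Lemma~\ref{lem:lower}, this is $\lesssim2^{2k\nu}T^*$. So there is a constant $A_1\ge1$ such that the shifted schedule satisfies (\ref{eq:admissible}) whenever $T\ge2^{2k\nu}A_1T^*$.

Let $D$ be any design with $T=T(D)>A_1T^*$, and take the largest such $k$. Since $q>\nu+1$, Theorem~\ref{thm:rate} applies with $m=M$, and $R_M(j_{n+k},n)\le T$ by (\ref{eq:admissible}). With (\ref{eq:L}), it gives
\begin{equation}\label{eq:oraclerate}
\frac T{\theta_q(D)}\lesssim2^{-kd}L\,c(D^*)\lesssim L\,c(D^*)\Big(\frac{T^*}T\Big)^{r}.
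\end{equation}
Lemma~\ref{lem:sum} with $t=A_1T^*$ proves the first assertion.

Suppose finally that $D^*$ contains a run at the highest level $K$. Then $j_0=K$ and $\eta_K=0$. Put $j_n=K$ for $n<0$, so that negative shifts are defined. The added terms have $R_M=0$. Thus (\ref{eq:shift}) also holds for $k<0$, where its right side is $\lesssim2^{2k\underline\nu}T^*$.

For a fixed negative $k$, depending only on $d,\underline\nu,\nu$ and $A_0$, condition (\ref{eq:admissible}) therefore holds for all $T>T^*$. Including the indices $n<0$ changes (\ref{eq:L}) only by a constant factor. Hence (\ref{eq:oraclerate}) also holds for $T^*<T\le A_1T^*$, and Lemma~\ref{lem:sum} applies with $t=T^*$. \qed

\section{Proofs of Theorem \ref{thm:trap} and Corollary \ref{cor:two}}

Constants in this section depend only on $d$ and $\Phi$. We first bound all linear combinations of $q$ values at once, however closely their sites cluster.

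\begin{lemma}\label{lem:kergin}
Let $q<\nu+1$ and $Z\sim GP(0,\Phi)$. Let $X_h=\{0,h,\dots,1\}^d$, where $1/h\ge M$ is an integer. For every linear combination $\mu$ of at most $q$ point evaluations in $\Omega$,
\[
\Var(\mu(Z)\mid Z(X_h))+\Var\mu\big(h^\nu Z(\cdot/h)\big)\lesssim h^{2(\nu+1-q)}\Var\mu(Z).
\]
\end{lemma}

\begin{proof}
The first variance is the supremum of $\mu(g)^2$ over $\|g\|_\Phi\le1$ with $g=0$ on $X_h$. The second is the supremum of $\mu(g)^2$ over $g=h^\nu g_0(\cdot/h)$ with $\|g_0\|_\Phi\le1$. We claim that in both cases
\begin{equation}\label{eq:deriv}
\sup_\Omega|\nabla^lg|\lesssim h^{\nu-l},\qquad 0\le l\le q-1 .
\end{equation}
In the second case this is the Sobolev embedding, because $q-1<\nu$.

In the first case it is a form of the zeros lemma of \citet{NWW}, which we verify for the grid. Write $g=g_1+g_2$, where $g_1$ contains the frequencies $|\omega|\le1/h$. The Cauchy--Schwarz inequality in the Fourier domain gives
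\[
|\nabla^Mg_1|\lesssim h^{\nu-M},\qquad |\nabla^lg_2|\lesssim h^{\nu-l}\quad(l<\nu).
\]
Given $x\in\Omega$, take a cubic block of $M^d$ adjacent grid points within distance $O(h)$ of $x$. Since $g$ vanishes there, the Taylor polynomial of $g_1$ at $x$ of degree $M-1$ is $O(h^\nu)$ on the block. By tensor-product Lagrange interpolation, its derivatives of order $l$ at $x$ are $O(h^{\nu-l})$. For $l\le M-1$ these are the derivatives of $g_1$, which proves (\ref{eq:deriv}).

Let $x_0,\dots,x_k$ be the sites of $\mu$, so that $k\le q-1$. The interpolant of \citet{Kergin}, in the form given by \citet{Micchelli}, is the polynomial
\[
P(x)=\sum_{l=0}^k\int_{\mathcal S_l}\nabla^lg\Big(x_0+\sum_{u=1}^ls_u(x_u-x_0)\Big)[x-x_0,\dots,x-x_{l-1}]\,ds .
\]
Here $\mathcal S_l=\{s\in[0,1]^l:\sum_us_u\le1\}$, and the term $l=0$ is $g(x_0)$. For $g\in C^k$, this polynomial agrees with $g$ at $x_0,\dots,x_k$.

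By (\ref{eq:deriv}) and the convexity of $\Omega$, the coefficients of $P$ are $O(h^{\nu+1-q})$, uniformly in the sites. Fix a smooth compactly supported function $\phi$ equal to one on $\Omega$. Then
\[
\mu(g)^2=\mu(\phi P)^2\le\|\phi P\|_\Phi^2\Var\mu(Z)\lesssim h^{2(\nu+1-q)}\Var\mu(Z).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:trap}}

\emph{Step 1: the cheap levels are noisy versions of level $J$.} For $k\le J$ we define a constant multiple $z_k$ of $y_k$. In setting (B), let $z_k=y_k$. In setting (A), let $V_k=v_0+\dots+v_k$ and $z_k=\sqrt{V_J}\,y_k/V_k$. Then $z_J\sim GP(0,\Phi)$, and $E[z_k(x)y_l(x')]=\sqrt{V_J}\,\Phi(x-x')$ for all $l\ge k$. It follows that $z_k-z_{k+1}$ is independent of $(y_l)_{l>k}$, with variance $V_Jv_{k+1}/(V_kV_{k+1})\ge v_{k+1}$.

In both settings, therefore,
\[
z_k-z_{k+1}\sim GP(0,b_k\Phi),\qquad b_k\ge v_{k+1},\qquad 0\le k<J .
\]
These differences are independent of each other and of $(y_l)_{J\le l\le\infty}$. By Lemma~\ref{lem:kergin}, there is a constant $A_3$ such that
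\begin{equation}\label{eq:small}
\Var(\mu(z_J)\mid D')\le A_3h^{2(\nu+1-q)}\Var\mu(Z)
\end{equation}
for every $D'\supseteq D_0$ and every $\mu$ with at most $q$ sites. Put $c_0=1/(2MA_3)$, and note that $q\le M$.

\emph{Step 2: replacing the cheap runs.} Split $S$ into $S_+$, its runs at levels $J$ and above, and the nonempty remainder $S_-$. Let $X$ be the set of sites of $S_-$, and let $i$ be its highest level. Put
\[
D'=D\cup S_+,\qquad \zeta=A_3h^{2(\nu+1-q)}/v_{i+1}.
\]
By (\ref{eq:trap}), $\zeta qC_J\le C_i/2$. In particular $\zeta\le1/2$.

The outputs of $S_-$ are determined by $z_i(X)$ and the differences $z_k-z_{k+1}$ with $k<i$. These differences are jointly independent of $z_i$, of $y_\infty$ and of the outputs of $D'$. So $G(S_-\mid D')$ is at most the gain from observing $z_i(X)$.

Now $z_i(X)$ equals $z_J(X)$ plus an independent noise vector. Its covariance matrix $\Gamma$ dominates $v_{i+1}$ times that of $Z(X)$. If $\Sigma$ is the conditional covariance matrix of $z_J(X)$ given $D'$, then (\ref{eq:small}) shows that $\Sigma\preceq\zeta\Gamma$. Let $\rho(x)$ be the conditional covariance of $z_J(X)$ with $y_\infty(x)$. Observing $z_i(X)$ reduces the variance of $y_\infty(x)$ by
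\[
\sup_u\frac{(u^T\rho(x))^2}{u^T(\Sigma+\Gamma)u}\le\zeta\sup_u\frac{(u^T\rho(x))^2}{u^T\Sigma u},
\]
with the convention $0/0=0$. The last supremum is the reduction from observing $z_J(X)$. Integration over $x$ gives
\[
G(S_-\mid D')\le\zeta\,G(X\times\{J\}\mid D').
\]

\emph{Step 3: comparing rates.} The batch $S'=S_+\cup(X\times\{J\})$ has at most $q$ runs. Gains add along successive batches, so
\begin{equation}\label{eq:convex}
G(S\mid D)\le(1-\zeta)G(S_+\mid D)+\zeta G(S'\mid D).
\end{equation}
On the other hand,
\[
(1-\zeta)c(S_+)+\zeta c(S')\le c(S_+)+\zeta qC_J<c(S).
\]
If $G(S\mid D)>0$, it follows that either $S'$ or a nonempty $S_+$ has a strictly larger rate than $S$. This is the first assertion.

Thus $\theta_q(D)$ is also the supremum over batches with no level below $J$. For $\kappa<1$, induction gives a greedy sequence that uses only such batches.

For the last assertion, note that $T(D)>0$ by (\ref{eq:hole}). By (\ref{eq:diff}), a schedule that uses a sufficiently high level for sufficiently many scales satisfies (\ref{eq:admissible}). Hence $\theta_q(D)>0$ by Theorem~\ref{thm:rate}, and no exact maximizer uses a level below $J$. If $q=1$ and (\ref{eq:trap}) holds with $\kappa c_0$, then $S_+$ is empty and $\zeta C_J\le\kappa C_i/2$. By (\ref{eq:convex}), the rate of $S$ is at most $\kappa\theta_1(D)/2$, so $S$ cannot be chosen. Induction completes the proof. \qed

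\subsection{Proof of Corollary \ref{cor:two}}

Take $v_0=1/2$ and $v_1=\Lambda^{-2\nu/d}/2$. Use setting (A) with $J=1$ and a fixed $h$ satisfying (\ref{eq:trap}). Theorem~\ref{thm:trap} gives a greedy sequence in which every run costs $\Lambda$. By Lemma~\ref{lem:lower}, a small error $t$ requires $\gtrsim t^{-r}$ runs. The pilot is fixed, so $\Cost(t)\gtrsim\Lambda t^{-r}$ for small $t$.

For comparison, run levels $0$ and $1$ on nested dyadic grids with spacings $h_0$ and $h_1\asymp\Lambda^{1/d}h_0$, where $h_1\ge h_0$. This reveals $\delta_0$ and $\delta_1$ on the respective grids and costs $\lesssim h_0^{-d}$. By Lemma~\ref{lem:kergin} with one site, the error is $\lesssim v_0h_0^{2\nu}+v_1h_1^{2\nu}\lesssim h_0^{2\nu}$. It remains to take $h_0^{2\nu}$ to be a small multiple of $t$. \qed

\section{Analysis of cost for geometrically refined codes}

We prove Theorem~\ref{thm:exponent}. Put $s=\min\{1,(q-1)/\nu\}$ and $p=p_q=r+(1-s)\min(\gamma,1)$.

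\subsection{The upper bound}

Let $m=\min(M,q-1)$, so that $\min(m,\nu)=\nu s$. Assumption~\ref{as:geo} and (\ref{eq:diff}) give
\[
R_M(j,n)\lesssim\lambda^{2j}2^{-2\nu n},\qquad R_m(j,n)\lesssim\lambda^{2j}2^{-2\nu sn}(n+1)^{\iota},
\]
where $\iota=\mathbf 1\{q=\nu+1\}$.

Let $D$ have $T=T(D)>\epsilon^2$. Since $T\le T(\emptyset)\lesssim1$, we can put $\tau=c_1T\le1/2$ with a small constant $c_1$. Let $N\ge1$ be the least integer with $2^{-2\nu N}\le\tau$. Then $N\lesssim|\ln\epsilon|$. Define
\[
\chi=\begin{cases}s,&\gamma<1,\\1,&\gamma\ge1,\end{cases}\qquad
\pi_n=\begin{cases}2^{-\nu|p-\gamma|\min(n,N-n)/\gamma},&p\ne\gamma,\\1/N,&p=\gamma.\end{cases}
\]
We have $s\le\chi\le1$ and $\sum_{n<N}\pi_n\lesssim1$. In both cases for $\chi$,
\begin{equation}\label{eq:identity}
r-\gamma\chi+\chi-s=p-\gamma .
\end{equation}

For $n\ge N$, let $j_n=-1$. For $n<N$, let $j_n$ be the least level with
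\[
\lambda^{2j_n}\le u_n:=\pi_n\tau\,2^{2\nu\chi n}.
\]
Since $u_n<1$ and $a=\lambda^{-2\gamma}$, we have $C_{j_n}\lesssim u_n^{-\gamma}$. Moreover,
\[
\sum_nR_M(j_n,n)\lesssim\tau\sum_{n<N}\pi_n+2^{-2\nu N}\lesssim c_1T,
\]
with a constant independent of $c_1$. So (\ref{eq:admissible}) holds once $c_1$ is fixed small enough.

For $n<N$ we have $1+R_m(j_n,n)/T\lesssim N^\iota2^{2\nu(\chi-s)n}$. Using $d=2\nu r$ and (\ref{eq:identity}), Theorem~\ref{thm:rate} yields
\[
\frac T{\theta_q(D)}\lesssim N^\iota\,T^{-\gamma}\Big(\sum_{n<N}\pi_n^{-\gamma/2}\,2^{\nu(p-\gamma)n}\Big)^2 .
\]
If $p<\gamma$, the sum is bounded. If $p>\gamma$, it is $\lesssim2^{\nu(p-\gamma)N}\lesssim T^{-(p-\gamma)/2}$. If $p=\gamma$, it equals $N^{1+\gamma/2}$. In every case,
\[
\frac T{\theta_q(D)}\lesssim T^{-\max(\gamma,p)}\,|\ln\epsilon|^b .
\]
Lemma~\ref{lem:sum} with $t=\epsilon^2$ and $\xi=\max(\gamma,p)$ proves (i).

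\subsection{The lower bounds}

Multiplying all responses by a constant does not change the greedy sequences, so we may assume that $\sum_iv_i=1$. In the geometric model, let $T(D)\le\epsilon^2$ with $\epsilon$ small, and let $i$ be the highest level in $D$. The terms of Lemma~\ref{lem:lower} with indices $0$ and $i+1$ give $|D|\gtrsim\epsilon^{-2r}$ and $\lambda^{2i}\lesssim\epsilon^2$. Thus, for some $c_2>0$,
\begin{equation}\label{eq:necessary}
|D|\ge c_2\epsilon^{-2r},\qquad c(D)\gtrsim\epsilon^{-2\max(\gamma,r)} .
\end{equation}
If $p\le\gamma$ or $s=1$, this proves both (ii) and (iii), using the geometric model and the empty pilot.

Now let $p>\gamma$ and $s<1$. Then $\nu+1-q=\nu(1-s)>0$. Put $1/h=\lfloor(A_4\epsilon)^{-1/\nu}\rfloor$, where $A_4$ is a large constant. For every $J\ge1$,
\[
\frac1{C_J}\min_{i<J}v_{i+1}C_i\gtrsim\min(a^{-J},\lambda^{2J})=a^{-J/\min(\gamma,1)} .
\]
Hence, for small $\epsilon$, condition (\ref{eq:trap}) holds for some $J\ge1$ with
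\[
C_J\asymp h^{-2\nu(1-s)\min(\gamma,1)}\asymp\epsilon^{-2(p-r)} .
\]
In each of the settings (A) and (B), Theorem~\ref{thm:trap} provides a greedy sequence all of whose runs cost at least $C_J$. It remains to show that this sequence needs $\gtrsim\epsilon^{-2r}$ runs.

In setting (A), the pilot has $(1+1/h)^d$ runs. This is at most $c_2\epsilon^{-2r}/2$ if $A_4$ is large. By (\ref{eq:necessary}), at least $c_2\epsilon^{-2r}/2$ further runs are needed. This proves (ii).

In setting (B), the spectral density of $y_\infty$ is
\[
\lesssim h^{2\nu+d}(1+h^2|\omega|^2)^{-\nu-d/2}\le(1+|\omega|^2)^{-\nu-d/2}.
\]
For $j\ge0$, the error $\eta_j$ has covariance $\sum_{j<k\le J}v_k\Phi$. So Assumption~\ref{as:geo} holds with constants independent of $\epsilon$.

Every run of the sequence returns a value of $y_\infty$. After at most $h^{-d}/2$ runs, at least half of the grid cubes of side $h$ have no site in their interior. Applying (\ref{eq:hole}) to $Z$ with $\ell=1/4$ shows that the error is then $\gtrsim h^{2\nu}\ge A_4^2\epsilon^2$. This exceeds $\epsilon^2$ if $A_4$ is large. Hence more than $h^{-d}/2\gtrsim\epsilon^{-2r}$ runs are needed, which proves (iii). \qed

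\end{document}
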